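# Thompson Samplers Do Not Bluff: Limit-Computable Learning of Credible Threats in Unknown Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wyeth, Hutter, Leike and Taylor use a reflective oracle to construct limit-computable Thompson sampling strategies that learn $\varepsilon$-Nash equilibrium in any unknown computable game. A Nash equilibrium may rest on threats that nobody would want to carry out. We ask whether these players can end up relying on such threats, and show that they cannot. In every computable game, if one player is forced to make an arbitrary move at a late time, the others still play $\varepsilon$-best responses afterwards with probability tending to one. If the players resample in every round, then in every finite discounted stochastic game with perfect monitoring, play almost surely approaches the play of exact subgame perfect equilibria. No trembles are added to the strategies. The results hold for every reflective oracle and every normalized estimable prior that is positive on all machines. We also show that they cannot be extended to simultaneous deviations.

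## 1 Introduction

Convergence theorems for rational learning usually concern the path of play. Kalai and Lehrer [KL93] prove that Bayesian players with a grain of truth approach Nash equilibrium in repeated games. Leike, Taylor and Fallenstein [LTF16] and Wyeth et al. [WHLT25] supply a grain of truth for all computable games, and treat unknown games by Thompson sampling. These results do not say how a player would react to a move that is no longer being made. Thompson samplers explore less and less, so one might expect a wrong belief about such a move, and an irrational threat based on it, to persist forever.

**Solution overview.** Some wrong hypotheses do keep positive posterior weight forever. We show that each of them is accompanied by other hypotheses that test it. The main tool is a self-referential construction that makes any oracle-computable optimal policy the actual policy of some hypothesis (Section 4). Using it, we prove that every surviving hypothesis makes only finitely many significant mistakes, even in rare situations (Section 6). We then prove that if a deviation would provoke a mistake on infinitely many occasions, the opponent deviates on infinitely many of them (Section 7). Together these give the following (Section 8):

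> *There are limit-computable strategies that learn, in any unknown computable game, to respond optimally both to the play they face and to any single deviation by an opponent.*

**Contributions.** Theorem 3 strengthens the convergence theorem of [WHLT25] for the same strategies, with no restriction on the information structure. Theorem 4 obtains subgame perfection when the players resample in every round. Both concern all late rounds, with no exceptional sparse set of times. Theorem 14 shows that optimality after simultaneous deviations fails for every oracle and prior.

## 2 Mathematical Preliminaries

**Notation.** The action set $\mathcal A$ and percept set $\mathcal E$ are finite. Rewards are given by a non-constant map $r:\mathcal E\to[0,1]\cap\mathbb Q$, and we fix percepts with $r(e^+)>r(e^-)$. Discounts $\gamma_t$ are positive, and $\Gamma_t=\sum_{s\ge t}\gamma_s$ is finite and estimable. For a history $h=h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$ we write $\gamma_h=\gamma_t$ and $\Gamma_h=\Gamma_t$.

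An environment $\nu$ specifies $\nu(e|ha)$ for all $h$ and $a$. It is *positive* if all these numbers are positive. Their product along $h$ is $\nu(h)$. Starting a policy $\pi$ at $h$ gives a law $\nu^\pi(\cdot|h)$, an expectation $\mathbb E_\nu^\pi[\cdot|h]$, and a value
$$V^\pi_\nu(h)=\Gamma_t^{-1}\,\mathbb E_\nu^\pi\Big[\sum_{s\ge t}\gamma_sr(e_s)\,\Big|\,h\Big].$$
The optimal value is $V^*_\nu$, and an *optimal* policy attains it at every history. We write $x\wedge y$ for the minimum and $[\![\cdot]\!]$ for an indicator.

**Reflective oracles.** Fix a typed reflective oracle $O$ [FTC15, WHLT25]. A function is *$O$-estimable* if a probabilistic machine with access to $O$ almost surely approximates it to any requested precision. We use the following facts from [WHLT25, Thms. 8, 9, 18].

- For every machine $T$ and input $x$, the oracle completes the possibly defective output distribution of $T$ on $\mathcal E$ to a probability distribution $\bar\lambda_T(\cdot|x)$ that is at least as large. It is $O$-estimable uniformly in $T$ and $x$.
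- Every $O$-estimable family of distributions is sampled by a machine that halts almost surely, obtained effectively from the estimator.
- Every environment $\bar\lambda_T$ has an optimal policy $\pi_T$ that is $O$-estimable uniformly in $T$. Optimal values, and values of $O$-estimable policies, are $O$-estimable.

The oracle can be chosen so that all $O$-estimable strategies are limit-computable [WHLT25, Thms. 28, 43].

**Lemma 1 (selection).** Let all data be $O$-estimable uniformly in an input $x$.

(a) A function into $[0,1]$ or $\Delta\mathcal E$ that is $O$-estimable where $g(x)>0$ has an $O$-estimable extension to all $x$.

(b) Given finitely many numbers, there is an $O$-estimable distribution supported on the indices of the largest.

(c) Given a continuous nondecreasing piecewise linear $q$ on $[0,2]$ and $y\in[q(0),q(2)]$, there is an $O$-estimable solution of $q(s)=y$.

*Proof.* For (a), complete the machine that waits until it certifies $g(x)>0$ and then samples. A number in $[0,1]$ is treated as the probability of $e^+$ against $e^-$. For (b), complete the machine that reports the larger of two numbers once it certifies a difference, and make successive comparisons. For (c), draw $s$ uniformly. Output $e^+$ on certifying $q(s)<y$, and $e^-$ on certifying $q(s)>y$. Twice the completed probability of $e^+$ lies between the least and the greatest solution. ∎

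**Thompson sampling.** A *hypothesis* $\rho$ is a machine $T$ together with its environment $\bar\lambda_T$, also written $\rho$, and its policy $\pi_\rho=\pi_T$. Two machines for the same environment may break ties differently. A *prior* $w$ is an estimable probability distribution that is positive on every machine. Put $\xi=\sum_\rho w(\rho)\rho$ and $w_t(\rho)=w(\rho)\rho(h_{<t})/\xi(h_{<t})$.

**Definition 2 (reflective Thompson sampler).** Fix computable times $1=t_0<t_1<\cdots$ with $\Gamma_{t_{k+1}}\le\kappa\Gamma_{t_k}$ for some $\kappa<1$. At time $t_k$ the player draws a hypothesis from $w_{t_k}$ and follows its policy throughout *block* $k$, the interval $[t_k,t_{k+1})$.

This includes the strategy of [WHLT25], whose blocks are effective horizons of increasing accuracy. For geometric discounting it also includes resampling in every round [OB10].

Let $\tau(t)$ be the last resampling time up to $t$. Let $S_t$ be the current sample, and $p_t=w_{\tau(t)}(S_t)$ the probability with which it was drawn. In any environment, the conditional probability of $S_t=\rho$ given $h_{<t}$ is proportional to
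$$w_{\tau(t)}(\rho)\prod_{\tau(t)\le s<t}\pi_\rho(a_s|h_{<s}).$$
Averaging the $\pi_\rho$ with these weights gives the player's behavior strategy. Section 4 shows that it is defined everywhere, $O$-estimable and fully mixed.

**Two facts from probability.** Let $(\mathcal F_k)$ be a filtration and let $X_k\in[0,1]$.

- *Lévy's lemma* [Shi96, Ch. VII]. If $X_k$ is $\mathcal F_{k+1}$-measurable, then almost surely $\sum X_k<\infty$ iff $\sum\mathbb E[X_k|\mathcal F_k]<\infty$.
- *Hunt's lemma* [BD62]. If $X_k\to0$ almost surely, then $\mathbb E[X_k|\mathcal F_k]\to0$ almost surely. The $X_k$ need not be adapted.

## 3 The Credible Threat Problem

**Problem statement.** A game $\sigma$ maps each joint history and action profile to a distribution on percept profiles. Player $i$ sees only his own actions and percepts $h^i$. We assume that $\sigma$ is $O$-estimable, which includes all computable games. The players are reflective Thompson samplers with the common oracle $O$. Their priors, discounts and schedules may differ.

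The game and the other players' behavior strategies define player $i$'s subjective environment $\sigma_i$ by Bayes' rule. Since the strategies are fully mixed, Bayes' rule applies at every history that the game permits. The conditionals are ratios of $O$-estimable numbers, so by Lemma 1(a) they extend to a hypothesis. Player $i$'s *regret* is
$$R_i(h^i)=V^*_{\sigma_i}(h^i)-V^{\pi_i}_{\sigma_i}(h^i).$$
The convergence theorem of [WHLT25] says that $\mathbb E\,R_i(h^i_{<t})\to0$. We ask whether this remains true after a deviation.

**Examples.** Consider a repeated entry game with $\gamma_t=2^{-t}$. In odd rounds the entrant publicly chooses In or Out, and rewards are zero. In even rounds the incumbent chooses Share or Fight, and the rewards are as follows.

| | Share | Fight |
|---|---|---|
| In | $1,\ 1/2$ | $0,\ 0$ |
| Out | $1/2,\ 1$ | $1/2,\ 1$ |

Always playing (Out, Fight) gives zero regret on the path. A grain of truth does not exclude this outcome. Give the entrant the single hypothesis that entry is always fought. Give the incumbent the single hypothesis that nobody enters and that fighting would pay. Each agrees with the subjective environment wherever the latter is defined, and Thompson sampling over these classes plays (Out, Fight) forever.

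Yet the threat is empty. Relative to the current payoff, all later payoffs have total weight $1/3$, so fighting an entry loses at least $1/2-1/3$.

**History of the problem.** Selten [Sel75] excludes such threats by trembles. Learning rules with built-in randomization can approximate perfection. Foster and Young [FY03] obtain approximate subgame perfection for long stretches of time in repeated games, at a preset tolerance. Jehiel and Samet [JS05] use a fixed exploration rate in finite perfect-information games.

When exploration comes from the players' own beliefs, weaker conclusions are typical. In the population model of Fudenberg and Levine [FL06], patient players can retain false beliefs two steps off the path. The recent equilibrium theorems for model-free reflective agents [KL26] and posterior-sampling agents [Kan26] concern Nash equilibrium along realized play. We know of no earlier off-path guarantee for Thompson sampling in general games.

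The proofs in [LTF16, WHLT25] use the asymptotic optimality theorem of [LLOH16]. We need an almost sure statement and do not use that theorem. Moreover, its proof bounds the probability that a hypothesis is the current sample from below by its posterior weight. Inside a block this step is not justified, because the player's own actions may have ruled that sample out. Corollary 11 proves the conclusion independently for the reflective class.

We can now state our results. For a player $j$ and a string $b\in\mathcal A^\ell$, let $\hat{\mathbb E}_t$ denote expectation when $j$ is forced to play $b$ in rounds $t,\dots,t+\ell-1$. All other moves follow the behavior strategies.

**Theorem 3 (credible threats).** Let $d\ge\ell\ge1$. Then
$$\hat{\mathbb E}_t\,R_i(h^i_{<t+d})\to0\qquad(t\to\infty)$$
in each of the following cases:

(a) $\ell=1$ and $i\ne j$, with arbitrary schedules;

(b) player $j$ resamples in every round, with arbitrary $\ell$ and $i$.

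In case (a), nothing is required of the deviator after his own deviation. This is in the spirit of Reny's weak sequential rationality [Ren92].

A *finite stochastic game* has finitely many states, computable transition probabilities, and rational rewards determined by the state and action profile. It has *perfect monitoring* if each percept consists of the action profile, the next state and the player's reward. Repeated games are the case of one state.

**Theorem 4 (convergence to subgame perfection).** In a finite stochastic game with perfect monitoring, let all players discount geometrically and resample in every round. Almost surely, for every $\varepsilon>0$, every $d$ and all sufficiently large $t$, the conditional law of the next $d$ rounds is within $\varepsilon$ in total variation of the play of an exact subgame perfect equilibrium starting at the current state.

The equilibrium may depend on $t$. The strategies do not depend on the transitions or payoffs.

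## 4 Realizing Optimal Policies

We will design environments in which a chosen experiment is optimal. It will usually be tied with other policies, and ties are broken by the oracle. Self-reference lets us control them.

**Lemma 5 (realization).** Let $\nu$ be an $O$-estimable environment and $\beta$ an $O$-estimable optimal policy for it. There is a positive hypothesis $\rho$ with $\pi_\rho=\beta$ and $\rho(h)\ge\nu(h)/2$ for all $h$.

*Proof.* For a machine $T$ put
$$z(a|h)=\beta(a|h)-\pi_T(a|h),\qquad x(h,a)=z(a|h)-\sum_b\beta(b|h)z(b|h),$$
$$\upsilon_T(e|ha)=\frac1{|\mathcal E|}\Big(1+\frac{x(h,a)}4\big([\![e=e^+]\!]-[\![e=e^-]\!]\big)\Big).$$
Since $|x|\le2$, this is a positive environment. The mixture $\frac12\nu+\frac12\upsilon_T$ is positive, and its conditionals are $O$-estimable uniformly in $T$. By the recursion theorem, some machine $T$ samples from the conditionals of its own mixture. Let $\rho$ be this hypothesis.

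Let $\bar r$ be the average of $r$ over $\mathcal E$, and let $c=(r(e^+)-r(e^-))/(4|\mathcal E|)$. In $\upsilon_T$, the expected immediate reward at any $h$ is $\bar r$ under $\beta$ and $\bar r-c\|z(\cdot|h)\|_2^2$ under $\pi_T$. So $z(\cdot|h)\ne0$ implies $V^\beta_{\upsilon_T}(h)>V^{\pi_T}_{\upsilon_T}(h)$. Also $V^\beta_\nu(h)\ge V^{\pi_T}_\nu(h)$.

The value in $\rho$ is an average of the values in $\nu$ and $\upsilon_T$. The weights do not depend on the policy, and the second is positive. Since $\pi_T$ is optimal for $\rho$, we get $z=0$. ∎

Apply the lemma to an environment that ignores actions and to the uniform policy. This gives a positive hypothesis that plays uniformly. Hence the normalizers in Section 2 never vanish, and the behavior strategy is fully mixed. It is $O$-estimable because the tails of a normalized estimable prior can be bounded effectively.

## 5 Surviving Hypotheses

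In Sections 5–7 we consider one player, whose true environment $\mu$ is a hypothesis. Probabilities without subscripts refer to Thompson sampling in $\mu$.

For any environment $\nu$, the ratio $\nu(h_{<t})/\mu(h_{<t})$ is a nonnegative supermartingale. We say that $\nu$ *survives* if its limit is positive.

If the environment were drawn from $w$, then $w_t$ would be its conditional law given $h_{<t}$. It would converge pointwise to a probability distribution $w_\infty$, hence in $\ell^1$, and $w_\infty$ would be positive at the drawn environment. Since $w(\mu)>0$, almost surely
$$\|w_t-w_\infty\|_1\to0\quad\text{and}\quad w_\infty(\mu)>0.$$
Thus a hypothesis $\rho$ survives iff $w_\infty(\rho)>0$. By Lemma 5, every hypothesis has a positive *twin* that has the same policy and survives whenever it does.

We measure prediction error by the squared Hellinger distance
$$\delta_\nu(h,a)=1-\sum_e\sqrt{\nu(e|ha)\mu(e|ha)}.$$
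The next lemma is a form of the criterion of Kabanov, Liptser and Shiryaev [Shi96, Ch. VII].

**Lemma 6 (survival).** Almost surely, $\nu$ survives iff $\nu(h_{<t})>0$ for all $t$ and $\sum_t\delta_\nu(h_{<t},a_t)<\infty$.

*Proof.* Put $\delta_t=\delta_\nu(h_{<t},a_t)$ and $Y_t=\sqrt{\nu(e_t|h_{<t}a_t)/\mu(e_t|h_{<t}a_t)}-1$. Given $h_{<t}a_t$, the variable $Y_t$ has mean $-\delta_t$ and second moment at most $2\delta_t$. Where $\sum\delta_t<\infty$, martingale convergence shows that $\sum Y_t$ and $\sum Y_t^2$ converge. Then $\prod(1+Y_t)>0$ unless a factor vanishes.

Conversely, $\prod_{s\le t}(1+Y_s)\exp(\delta_s)$ is a nonnegative supermartingale and has a finite limit. So survival forces $\sum\delta_t<\infty$. ∎

Suppose each conditional of $\nu$ is a convex combination of those of $\rho$ and $\mu$. Then $\delta_\nu\le\delta_\rho$ by concavity, so $\nu$ survives whenever $\rho$ does.

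**Lemma 7 (errors bound differences).** Fix a policy $\pi$, a history $h=h_{<t}$ and $m>t$. Put $A=\sum_{t\le s<m}\delta_\nu(h_{<s},a_s)$. For every $[0,1]$-valued function $f$ of $h_{<m}$,
$$\big|\mathbb E_\mu^\pi[f|h]-\mathbb E_\nu^\pi[f|h]\big|\le3\,\mathbb E_\mu^\pi[1\wedge A\,|\,h]^{1/3}.$$

*Proof.* Let $0<y\le1$. Let $\tilde\nu$ use $\nu$ while the running sum, including the current round, is below $y$, and use $\mu$ afterwards. The sum of $\delta_{\tilde\nu}$ is at most $y$ on every path. Backward induction with $(1-\delta)(1-y+\delta)\ge1-y$ for $\delta\le y$ shows that $\mu^\pi(\cdot|h)$ and $\tilde\nu^\pi(\cdot|h)$ have Hellinger affinity at least $1-y$. Their total variation distance is therefore at most $\sqrt{2y}$.

The laws for $\tilde\nu$ and $\nu$ agree on paths with $A<y$. With $x=\mathbb E_\mu^\pi[1\wedge A|h]$, Markov's inequality gives
$$\mathbb E_\mu^\pi[f|h]\le\mathbb E_\nu^\pi[f|h]+\sqrt{2y}+x/y.$$
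Take $y=x^{2/3}$, or let $y\to0$ if $x=0$. Repeat for $1-f$. ∎

**Lemma 8 (transfer).** Fix $L\ge1$ and functions $X_k(h_{<t_{k+L}})\in[0,1]$. Almost surely, if a hypothesis $\rho$ survives and $\sum_kX_k<\infty$, then
$$\sum_k\mathbb E_\mu^{\pi_\rho}[X_k|h_{<t_k}]<\infty.$$

*Proof.* Fix a rational $c\in(0,1)$. Put $X_k'=1$ if $w_{t_l}(\rho)<c$ for some $k\le l<k+L$, and $X'_k=X_k$ otherwise. Stop a continuation of $h_{<t_k}$ at the first such $t_l$, or else at $t_{k+L}$. The stopped continuation determines $X_k'$. By drawing $\rho$ each time, Thompson sampling produces it with at least $c^L$ times its probability under $\mu^{\pi_\rho}$. Hence
$$\mathbb E[X'_k|h_{<t_k}]\ge c^L\,\mathbb E_\mu^{\pi_\rho}[X_k|h_{<t_k}].$$
If $w_\infty(\rho)>c$ and $\sum X_k<\infty$, then $\sum X'_k<\infty$. Apply Lévy's lemma to each residue class of $k$ modulo $L$. ∎

We say that a $[0,1]$-valued function $F$ of histories *vanishes along* a policy $\beta$ if, for every $\varepsilon>0$,
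$$\sum_k\mu^\beta\Big(\max_{t_k\le t<t_{k+1}}F(h_{<t})>\varepsilon\ \Big|\ h_{<t_k}\Big)<\infty.$$
Each term starts $\beta$ from the history actually reached, so this is a random event.

**Lemma 9 (sampled convergence).** Suppose that almost surely $F_\rho$ vanishes along $\pi_\rho$ for every surviving hypothesis $\rho$. Then almost surely
$$p_tF_{S_t}(h_{<t})\to0\qquad\text{and}\qquad\sum_\rho w_{t_k}(\rho)F_\rho(h_{<t_k})\to0.$$

*Proof.* By Lévy's lemma, $[\![S_t=\rho]\!]F_\rho(h_{<t})\to0$ for each survivor. For large $t$, the inequality $p_t\ge c$ implies $w_\infty(S_t)\ge c/2$, and only finitely many hypotheses have this property. This proves the first claim.

The $k$th term in the definition equals one whenever $F_\rho(h_{<t_k})>\varepsilon$. So $F_\rho(h_{<t_k})\to0$ for each survivor, and $\ell^1$ convergence gives the second claim. ∎

To remove the factor $p_t$, put $G_c(u)=\sum_\rho(u(\rho)\wedge c)$. This function is 1-Lipschitz in $\ell^1$. The conditional probability of $p_t<c$ given $h_{<\tau(t)}$ is at most $G_c(w_{\tau(t)})$. Therefore, for Thompson sampling in *any* environment and any random variable $Y\in[0,1]$,
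$$\mathbb EY\le c^{-1}\mathbb E[p_tY]+\mathbb E\,G_c(w_{\tau(t)}).\tag{1}$$
In $\mu$, dominated convergence gives
$$\lim_{c\to0}\lim_{t\to\infty}\mathbb E\,G_c(w_t)=0.\tag{2}$$

## 6 Survivors Make Finitely Many Mistakes

Put $\Delta_\rho=V^*_\mu-V_\mu^{\pi_\rho}$.

**Theorem 10 (survivors become optimal).** Almost surely, $\Delta_\rho$ vanishes along $\pi_\rho$ for every surviving hypothesis $\rho$.

**Proof idea.** The difficulty is pessimism: $\rho$ may avoid a good action in situations that only $\pi_\rho$ reaches. We build a second hypothesis that follows $\pi_\rho$ into these situations and then tries the action. It must value the trial exactly as much as continuing with $\pi_\rho$, since a higher value would change its earlier choices. We arrange this with promised continuation values, in the manner of [APS90].

*Proof.* Passing to a twin, assume $\rho$ is positive. Fix $L\ge2$ and a residue class modulo $L$. Divide time into *windows* $[t_k,t_{k+L})$ with $k$ in this class, together with an initial window if needed. Put
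$$J(h)=\Gamma_hV^*_\rho(h),\qquad(\nu f)(h,a)=\sum_e\nu(e|ha)\big(\gamma_hr(e)+f(hae)\big).$$

*Step 1: a policy that tests $\rho$.* Define by backward induction in each window
$$Q(h,a)=\max\{(\rho W^+)(h,a),\,(\mu W^+)(h,a)\},\qquad W(h)=\max_aQ(h,a).$$
Here $W^+=J$ at window boundaries and $W^+=W$ elsewhere. If $h$ lies in the window ending at $m$, induction gives
$$J(h)\le W(h)\le\Gamma_h,\qquad W(h)\ge\Gamma_hV^*_\mu(h)-\Gamma_m.\tag{3}$$
By Lemma 1(b), there is an $O$-estimable environment $\omega$ with $\omega W^+=Q$ whose conditionals are convex combinations of those of $\rho$ and $\mu$. There is also an $O$-estimable policy $\alpha$ supported on the maximizers of $Q$.

Put $U(h)=(W(h)-J(h))/\Gamma_h\in[0,1]$. Consider the discounted reward from $h$ until $m$, plus $J(h_{<m})$. It lies in $[0,\Gamma_h]$. Under $\alpha$, its expectation is $W(h)$ in $\omega$ and at most $J(h)$ in $\rho$. Let $A_k$ be the sum of $\delta_\rho$ over the window $[t_k,t_{k+L})$. Applying Lemma 7 to $\omega$ and to $\rho$ gives, for $h$ in this window,
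$$\mathbb E^\alpha_\mu[1\wedge A_k\,|\,h]\ge(U(h)/6)^3.\tag{4}$$

*Step 2: an environment in which testing is free.* We define $\nu$ and values $v(h)\in[J(h),W^+(h)]$ by forward induction, starting with $v=J$ at the empty history. Given $v(h)$ and an action $a$, put, for $s\in[0,2]$,
$$v_s=J+(s\wedge1)(W^+-J),\qquad\nu_s(\cdot|ha)=\rho(\cdot|ha)+\max\{s-1,0\}\,(\omega-\rho)(\cdot|ha).$$
The function $q(s)=(\nu_sv_s)(h,a)$ is continuous, piecewise linear and nondecreasing. It satisfies $q(0)\le J(h)\le v(h)$ and $q(2)=Q(h,a)$. Choose $s$ with
$$q(s)=v(h)\wedge Q(h,a),$$
and set $\nu(\cdot|ha)=\nu_s(\cdot|ha)$ and $v(hae)=v_s(hae)$.

These choices are $O$-estimable. Use the machine of Lemma 1(c), and let it calculate $v(h)$ from its own completed answers on shorter histories, as the recursion theorem permits.

Since $v\le W$, we have $\max_a(\nu v)(h,a)=v(h)$. Together with $0\le v(h)\le\Gamma_h$, this Bellman equation implies $v(h)=\Gamma_hV^*_\nu(h)$. We record three properties.

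1. At window boundaries, $v=J$.
2. Every action used by $\alpha$ is $\nu$-optimal.
3. If $v(h)=J(h)$ and $\pi_\rho(a|h)>0$, then $a$ is $\nu$-optimal and $v(hae)=J(hae)$ for all $e$.

For the third, note that $q(0)=J(h)=v(h)$, so $q(s)=q(s\wedge1)=q(0)$. Positivity of $\rho$ then forces $v_s(hae)=J(hae)$ for every $e$.

*Step 3: a hypothesis that runs the test.* At the start of each window draw $z$ uniformly from $[0,1]$. Follow $\pi_\rho$ until $U>z$, and then follow $\alpha$ until the window ends.

We express this procedure as a policy that is optimal everywhere. Given the percepts in $h$, let $u_0(h)$ be the probability that it produces the actions of $h$ in the current window and has not switched by $h$. Define $u_1(h)$ likewise for having switched. Both are $O$-estimable, being finite sums of products of action probabilities and differences involving running maxima of $U$. By properties 1 and 3, $u_0(h)>0$ implies $v(h)=J(h)$. Put
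$$\theta=\frac{u_1+v-J}{u_0+u_1+v-J},\qquad\beta=(1-\theta)\pi_\rho+\theta\alpha,$$
extending $\theta$ by Lemma 1(a) where the denominator vanishes.

Whenever $u_0+u_1>0$ we have $\theta=u_1/(u_0+u_1)$, so $\beta$ reproduces the procedure from any window boundary. Whenever $v>J$ we have $\theta=1$, so $\beta$ is $\nu$-optimal by properties 2 and 3. Lemma 5 gives a hypothesis $\rho'\ge\nu/2$ with policy $\beta$. By the remark after Lemma 6, it survives whenever $\rho$ does.

*Step 4: conclusion.* Suppose $\rho$ survives. Then $\sum_kA_k<\infty$ by Lemma 6. Let $M_k$ be the maximum of $U$ over the window. By (4),
$$\mathbb E_\mu^\beta[1\wedge A_k|h_{<t_k}]\ge\int_0^1(z/6)^3\,\mu^{\pi_\rho}(M_k>z\,|\,h_{<t_k})\,dz=\frac{\mathbb E_\mu^{\pi_\rho}[M_k^4|h_{<t_k}]}{864}.$$
Lemma 8 for $\rho'$ shows that the right side is summable over the residue class.

Next put $Z_k(h)=\mathbb E_\mu^{\pi_\rho}[1\wedge A_k|h]$. This is a martingale under $\mu^{\pi_\rho}$. Its initial values $Z_k(h_{<t_k})$ are summable by Lemma 8 for $\rho$. For $h$ in block $k$ we have $\Gamma_{t_{k+L}}/\Gamma_h\le\kappa^{L-1}$. So (3) and Lemma 7 give
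$$\Delta_\rho(h)=(V^*_\mu-V^*_\rho)(h)+(V^{\pi_\rho}_\rho-V^{\pi_\rho}_\mu)(h)\le M_k+3Z_k(h)^{1/3}+2\kappa^{L-1}.$$
Given $\varepsilon$, choose $L$ with $2\kappa^{L-1}<\varepsilon/3$. By Markov's inequality and Doob's maximal inequality, the probabilities that either of the first two terms exceeds $\varepsilon/3$ somewhere in the block are summable. Repeating the construction for all $L$ residue classes proves the theorem. ∎

Let $R(h)$ be the regret of the behavior strategy. Let $R(h,\rho)$ be the regret of continuing Thompson sampling from $h$ with current sample $\rho$. Then $R(h)=\mathbb E[R(h,S_t)\,|\,h_{<t}=h]$. Put
$$D(h)=\mathbb E[p_tR(h,S_t)\,|\,h_{<t}=h].$$
Both $R$ and $D$ are $O$-estimable, by the formula for the conditional law of $S_t$.

**Corollary 11 (optimality on the path).** Almost surely $D(h_{<t})\to0$ and $R(h_{<t_k})\to0$. Moreover $\mathbb E\,R(h_{<t})\to0$.

*Proof.* By Theorem 10 and Lemma 9, almost surely $p_t\Delta_{S_t}(h_{<t})\to0$ and $\bar\Delta_k:=\sum_\rho w_{t_k}(\rho)\Delta_\rho(h_{<t_k})\to0$.

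Regret multiplied by $\Gamma_t$ is the expected sum over $s\ge t$ of the nonnegative losses $\Gamma_s(V^*_\mu(h_{<s})-V^*_\mu(h_{<s}a_s))$. The losses of $\pi_\rho$ within one block are at most its total losses. Summing over blocks gives
$$R(h_{<t},S_t)\le\Delta_{S_t}(h_{<t})+\frac1{1-\kappa}\,\mathbb E\Big[\sup_{k:\,t_k>t}\bar\Delta_k\ \Big|\ h_{<t},S_1,\dots,S_t\Big],$$
$$R(h_{<t_k})\le\frac1{1-\kappa}\,\mathbb E\Big[\sup_{l\ge k}\bar\Delta_l\ \Big|\ h_{<t_k}\Big].$$
By Hunt's lemma, $p_tR(h_{<t},S_t)\to0$ and $R(h_{<t_k})\to0$ almost surely. A second application gives $D(h_{<t})\to0$. The last claim follows from (1) and (2). ∎

## 7 Every Bluff Is Called

We now pass from actual histories to counterfactual ones. For a function $F$ of histories and an action $a$, put
$$F_a(h)=\sum_e\mu(e|ha)F(hae).$$

**Theorem 12 (limits persist after a deviation).** Let $F$ be $O$-estimable with values in $[0,1]$, and suppose $F(h_{<t})\to0$ almost surely. Then almost surely $F_a$ vanishes along $\pi_\rho$ for every surviving hypothesis $\rho$. Consequently $\mathbb E\,F_a(h_{<t})\to0$. If the player resamples in every round, then $F_a(h_{<t})\to0$ almost surely.

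*Proof.* Fix a rational $\varepsilon>0$. Call round $t$ a *trial* if $a_t=a$ and $F_a(h_{<t})>\varepsilon$. By Hunt's lemma,
$$F_{a_t}(h_{<t})=\mathbb E[F(h_{<t+1})\,|\,h_{<t}a_t]\to0,$$
so almost surely there are only finitely many trials.

Passing to a twin, assume $\rho$ is positive. Fix $N$. From round $N$ on, let $\phi$ and $\psi$ be the functions $F_a/\varepsilon-1$ and $F_a/\varepsilon-2$, clipped to $[0,1]$. Before round $N$ let both be zero. Thus $\psi>0$ implies $\phi=1$, and $\phi>0$ implies $F_a>\varepsilon$.

Let $\nu$ behave as $\rho$, with one exception. When $a$ is played at $h$, the environment secretly *takes over* with probability $\phi(h)$. From that round on it ignores the player and emits the percepts of a private simulation of $\rho^{\pi_\rho}(\cdot|h)$. The probability $\nu(h)$ is a finite sum of products of $O$-estimable numbers, and it is positive because $\rho$ is. So $\nu$ has $O$-estimable conditionals.

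We claim that the policy
$$\beta(b|h)=(1-\psi(h))\,\pi_\rho(b|h)+\psi(h)[\![b=a]\!]$$
is $\nu$-optimal. It suffices to show that it is optimal for a player who is told of any takeover. After a takeover all policies are equally good. Before one, $V^*_\rho$ solves that player's Bellman equation. Indeed, an action $b\ne a$ has value $V^*_\rho(hb)$, and $a$ has value
$$\phi(h)V^*_\rho(h)+(1-\phi(h))V^*_\rho(ha).$$
These are at most $V^*_\rho(h)$, with equality for every action used by $\beta$. This proves the claim.

Lemma 5 gives a hypothesis $\rho'\ge\nu/2$ with policy $\beta$. Suppose that $\rho$ survives and that no trial occurs from round $N$ on. Then $\nu(h_{<t})=\rho(h_{<t})$ for all $t$, so $\rho'$ survives. By Lemma 8,
$$\sum_k\mu^\beta(\text{a trial occurs in block }k\mid h_{<t_k})<\infty.$$
The policy $\beta$ follows $\pi_\rho$ until a coin of bias $\psi$ overrides it. Every override is a trial, and from round $N$ on an override is certain when $F_a>3\varepsilon$. So for $t_k\ge N$, the $k$th term is at least the $\mu^{\pi_\rho}$-probability that $F_a$ exceeds $3\varepsilon$ in block $k$. Letting $N$, $\rho$ and $\varepsilon$ range over their countably many values proves the first claim.

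Apply Lemma 9 with $F_\rho=F_a$. Its first conclusion, with (1) and (2), gives convergence in mean. Its second conclusion is $F_a(h_{<t_k})\to0$ almost surely, which gives the last claim. ∎

## 8 Convergence to Credible Equilibria

The oracle is shared, so one player's regret is a function that another player's hypotheses can compute. This lets us apply Theorem 12 to it.

**Lemma 13 (forced moves).** Let $X$ be an $O$-estimable $[0,1]$-valued function of joint histories with $X(h_{<t})\to0$ almost surely. Suppose that $\ell=1$ or that player $j$ resamples in every round. Then $\hat{\mathbb E}_tX(h_{<t+d})\to0$ for each $d\ge\ell$.

*Proof.* Put
$$F(h^j_{<u})=\mathbb E[X(h_{<u+d-\ell})\,|\,h^j_{<u}].$$
This is a ratio of $O$-estimable numbers, and we extend it by Lemma 1(a). By Hunt's lemma it tends to zero almost surely.

Forcing $b$ replaces $\ell$ positive factors in the probability of a joint history by indicators. These factors depend only on $h^j_{<t+\ell}$, so conditional laws given $h^j_{<t+\ell}$ are unchanged. With $\mu=\sigma_j$ we therefore have
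$$\hat{\mathbb E}_tX(h_{<t+d})=\mathbb E\big[(\cdots(F_{b_\ell})_{b_{\ell-1}}\cdots)_{b_1}(h^j_{<t})\big].$$
If $\ell=1$, apply the convergence in mean of Theorem 12. Otherwise apply its almost sure conclusion $\ell$ times. ∎

*Proof of Theorem 3.* If $i=j$, this player resamples in every round. Corollary 11 then gives $R_i\to0$ almost surely, and Lemma 13 applies directly.

Let $i\ne j$, and let $D$, $w$ and $\tau$ refer to player $i$. He still runs Thompson sampling when $j$'s moves are forced, and the conditional law of his sample given his history is unchanged. Also $w_t$ is determined before the forced moves. So (1) gives
$$\hat{\mathbb E}_tR_i(h^i_{<t+d})\le c^{-1}\hat{\mathbb E}_tD(h^i_{<t+d})+\hat{\mathbb E}_t\|w_{\tau(t+d)}-w_t\|_1+\mathbb E\,G_c(w_t).$$
The first term tends to zero by Corollary 11 and Lemma 13. For the second, apply Lemma 13 to $X(h_{<u})=\frac12\|w_{\tau(u)}-w_{u-d}\|_1$, taken to be zero for $u\le d$. This function is $O$-estimable, and it tends to zero because the posterior converges. Finally let $c\to0$ and use (2). ∎

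*Proof of Theorem 4.* Under perfect monitoring each player's history determines the joint history. Let $K_{j,a}X(h)$ be the expectation of $X$ one round after $h$ when $j$ is forced to play $a$. By Theorem 12, the operator $K_{j,a}$ preserves the class of $O$-estimable $[0,1]$-valued functions that tend to zero almost surely. By Corollary 11, this class contains each $R_i$. So almost surely, for all $i$ and all finite sequences of players and actions,
$$K_{j_1,b_1}\cdots K_{j_m,b_m}R_i(h_{<t})\to0.\tag{5}$$

Fix a path on which this holds. The current state and the continuation strategy profile lie in a compact metrizable product space. Let $(s,\bar\pi)$ be their limit along a subsequence. Call a finite history $g$ from $s$ *unilateral* if its transitions have positive probability and, in each round, at most one player takes an action of $\bar\pi$-probability zero.

Given such a $g$, force in each round the action of that player, or of any player if there is none. The left side of (5) is at least $R_i(h_{<t}g)$ times the product of the remaining action and transition probabilities. This product has a positive limit along the subsequence, so $R_i(h_{<t}g)\to0$ along it. Regret is continuous in the continuation profile, since it is a uniform limit of finite-horizon regrets. Hence $\bar\pi$ is a Nash equilibrium after every unilateral history.

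Every finite discounted stochastic game has a stationary profile that is an equilibrium from every state [Fin64]. Modify $\bar\pi$ to follow such a profile once the history ceases to be unilateral. From a unilateral history, no single player can leave the unilateral histories with positive probability. So the modification changes neither the incentives there nor the law of play, and the modified profile is subgame perfect.

Thus every subsequential limit of the law of continuation play is the play of a subgame perfect equilibrium. The theorem follows by compactness. ∎

**Entry game example.** Return to the game of Section 3, with arbitrary priors and schedules. Fighting an entry has a cost bounded away from zero. Theorem 3(a) with $d=1$ therefore gives $\mathbb Eq_t\to0$, where $q_t$ is the probability, given the entrant's history, that entry in odd round $t$ would be fought. In units of the current payoff, entering gains at least $(1-q_t)-1/2-1/3$. By Corollary 11 the probability of Out tends to zero. So the probability of (In, Share) tends to one.

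## 9 Impossibility Results

The proof of Theorem 4 modifies the limit profile after simultaneous deviations. This cannot be avoided.

Consider the repeated two-player game with perfect monitoring in which action $0$ pays its player $1$ and action $1$ pays him $0$. Percepts are pairs of an action profile and a reward in $\{0,1\}$. Let $\gamma_t=4^{-t}$, and let both players resample in every round.

**Theorem 14 (simultaneous deviations are not learned).** Let $h'_t$ be $h_{<t}$ followed by the profile $(1,1)$. For every oracle and all priors, almost surely $\liminf_tR_1(h'_t)>0$.

*Proof.* Fix a player, and let $\eta_t$ be his probability of action $1$. Let $x_b$ be the probability that a given hypothesis assigns to the wrong reward after action $b$. The current reward has weight $3/4$ in the value. So the hypothesis can recommend action $1$ only if $\frac34(1-x_0-x_1)\le\frac14$, that is, $x_0+x_1\ge\frac23$. The posterior averages therefore satisfy $\bar x_0+\bar x_1\ge\frac23\eta_t$.

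The mixture $\xi\ge w(\mu)\mu$ survives, and $\delta_\xi(h,b)\ge1-\sqrt{1-\bar x_b}\ge\bar x_b/2$. Lemma 6 and Lévy's lemma give
$$\sum_t\big((1-\eta_t)\bar x_0+\eta_t\bar x_1\big)<\infty.$$
The true hypothesis plays $0$, so $1-\eta_t\ge w_t(\mu)\ge c$ for some random $c\in(0,1]$. Each summand is then at least $\frac23c\eta_t^2$. Hence $\sum\eta_t^2<\infty$ for both players. By Cauchy–Schwarz and Lévy's lemma, the profile $(1,1)$ occurs only finitely often.

Let $\rho_N$ be a hypothesis of player 1 with the same conditionals as his mixture $\xi$, except directly after a $(1,1)$ in a round $\ge N$. There, action $1$ surely pays $1$ and action $0$ surely pays $0$, so its policy plays $1$.

Choose $N$ after the last actual $(1,1)$. For $t\ge N$ we have $\rho_N(h'_t)=\xi(h'_t)$, so the posterior weight of $\rho_N$ at $h'_t$ equals $w(\rho_N)$. Playing $1$ loses at least $3/4-1/4$. Thus $R_1(h'_t)\ge w(\rho_N)/2$. ∎

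## 10 Conclusion

A grain of truth alone does not make threats credible, as the entry game shows. The reflective class does, because it also contains hypotheses that recommend a deviation exactly when it would expose an opponent's mistake. A Thompson sampler cannot discard all of these without acting on them. This supplies the experimentation that other approaches add through trembles.

**Future work.** For blocks of growing length we have covered only a single forced move by an opponent. We do not know whether Theorem 3(a) extends to longer deviations for every prior. It would also be interesting to determine which subgame perfect equilibria can occur as limits in Theorem 4.
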